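# Estimability of misclassification probability from a small pilot sample in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a pilot sample of size $n$, far below the dimension $p$, reveals about misclassification probabilities. Suppose that two populations consist of a fixed number of bounded factors with unknown orientation, plus isotropic normal noise. We show that the available information is carried by moments indexed by trees, and that a tree with $k$ edges becomes visible at $n\asymp p^{k/(k+1)}$. We obtain the limiting error of the best test between any two such models whose tree moments differ. Between the thresholds, we obtain the limiting minimax risk of every continuous error rate on a compact family. For the distance-based classifier trained on at least $p$ observations per class, we construct from the pilot sample a confidence interval that requires only bounded moments of one-dimensional projections. When $n=p^{\alpha+o(1)}$ and $2s/(2s+1)<\alpha<(2s+2)/(2s+3)$, its limiting length is at most the Christoffel function of degree $s$ of the discriminant score. This length is optimal in the worst case, even at normal populations.

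2020 *Mathematics Subject Classification.* Primary 62H30, 62C20; Secondary 62B10.

*Key words and phrases.* Distance-based classifier, expected probability of misclassification, information percolation, minimax risk, moment problem.

## 1. Introduction

Consider the assignment of a $p$-dimensional observation $\mathbf x$ to one of two populations $G_1$ and $G_2$, with means $\boldsymbol\mu_\ell$ and covariance matrices $\boldsymbol\Sigma_\ell$. Put $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$. Suppose that $M_\ell$ training observations from $G_\ell$ have sample mean $\bar{\mathbf x}_\ell$ and sample covariance matrix $\mathbf S_\ell$. The distance-based classifier of Chan and Hall [3] and Aoshima and Yata [2] chooses $G_1$ when

$$W_M=\{2\mathbf x-(\bar{\mathbf x}_1+\bar{\mathbf x}_2)\}^\top(\bar{\mathbf x}_1-\bar{\mathbf x}_2)+M_1^{-1}\mathrm{tr}(\mathbf S_1)-M_2^{-1}\mathrm{tr}(\mathbf S_2)\tag{1.1}$$

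is positive. Its misclassification probability for $G_1$ is $e_M=\Pr(W_M\le0\mid\mathbf x\sim G_1)$.

Watanabe, Hyodo, Yamada and Seo [17] estimated $e_M$ from the training data by inserting moment estimators into a normal approximation. Their variance bounds are our starting point. For bounded $\|\boldsymbol\delta\|$ and bounded eigenvalues, the bounds show that $n\gg p^{1/2}$ observations suffice to estimate $\boldsymbol\delta^\top\boldsymbol\delta$, and that $n\gg p^{2/3}$ suffice for $\boldsymbol\delta^\top\boldsymbol\Sigma_\ell\boldsymbol\delta$. If the eigenvalues are also bounded below, the classifier itself needs a training size of order $p$. A small pilot sample therefore carries information about a classifier that it cannot train. We ask exactly what this information is when no normal approximation is assumed.

The exponents $1/2$ and $2/3$ turn out to begin a sequence that describes the whole range $n=o(p)$. In a model with finitely many bounded factors and isotropic normal noise, we prove the following.

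- Two models can be separated if and only if they differ in the moment of a tree with $k$ edges such that $n\gg p^{k/(k+1)}$. We also find the limiting error of the best test at the threshold (Theorems 2.1 and 2.2).
- Between the thresholds, the limiting minimax risk of any continuous error rate on a compact family is half its largest variation among models with the same visible tree moments (Theorem 2.3).
- All tree moments together determine the projection of the factors on their smallest self-consistent subspace, and nothing more (Proposition 2.2).

We then leave the factor model. For populations whose projections have bounded moments, we give a confidence interval for $e_M$, $M_\ell\ge p$, with asymptotically optimal worst-case length (Theorem 2.4).

The closest earlier work is that of Kong and Valiant [8]. They used statistics indexed by paths, with the same exponents $k/(k+1)$, to estimate explained variance. They also treated the optimal error in a Gaussian logistic model, and proved lower bounds for Gaussian regression. Without normality, paths do not suffice. We cover arbitrary bounded factor distributions and identify the limiting constants. The one-edge statistic is that of Chen and Qin [4], and its optimality against pure noise is classical [6]. For tests between two models that both contain hidden structure, Rush et al. [13] and Skeja et al. [14] obtained lower bounds for low-degree polynomials. Our bounds hold for all procedures.

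Our lower bounds develop the information-percolation method of Polyanskiy and Wu [12] and Abbe and Boix-Adserà [1]. In [12], noisy observations are compared with erased ones. Revealing an unerased value would disclose all its moments, which is too much for our purpose. We use instead a channel that occasionally reveals a single biased sign. A tree in the resulting sparse graph then discloses only tree moments.

Section 2 states the results, and Section 3 evaluates the limits numerically. Section 4 contains concluding remarks. All proofs are in the Appendix.

## 2. Estimability of misclassification probability

**2.1. Statistical model.** The pilot sample consists of $n_\ell$ independent observations from $G_\ell$, $\ell=1,2$. Put $n=n_1+n_2$. In asymptotic statements $p\to\infty$, and we assume the following.

(A0) $n\to\infty$, and $n_1/n_2$ is bounded away from $0$ and $\infty$.

We consider two models.

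(C1) $\mathrm E|\mathbf u^\top\mathbf x|^{2k}\le K^{2k}$ for every unit vector $\mathbf u$, in both populations. The class of such pairs is denoted by $\mathcal P_k(K)$.

(C2) In $G_\ell$ we have $\mathbf x=\mathbf U\mathbf a+\tau\mathbf z$, where $\mathbf a\sim A_\ell$ and $\mathbf z\sim\mathcal N_p(\mathbf 0,\mathbf I_p)$ are independent.

In (C2), $\mathbf U$ is an unknown $p\times d$ matrix with orthonormal columns, and $d$ and $\tau>0$ are fixed and known. The pair $A=(A_1,A_2)$ consists of compactly supported distributions on $\mathbb R^d$ and is called a *configuration*. A fixed configuration satisfies (C1) for every $k$, with $K$ independent of $p$. Note that (C1) requires neither independent components nor equal covariance matrices.

**2.2. Tree moments and their estimators.** Let $T$ be a tree with at least one edge, whose vertices $v$ have labels $\ell(v)\in\{1,2\}$. For $G=(G_1,G_2)$, define the *tree moment*

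$$t_T(G)=\mathrm E\prod_{uv\in T}\mathbf x_u^\top\mathbf x_v .$$

The product is over the edges, and the $\mathbf x_v\sim G_{\ell(v)}$ are independent. Define $t_T(A)$ in the same way. For example, $\boldsymbol\delta^\top\boldsymbol\delta$ is determined by trees with one edge, and $\boldsymbol\delta^\top\boldsymbol\Sigma_\ell\boldsymbol\delta$ by trees with at most two edges.

Let $\hat t_T$ be the U-statistic that averages the product over all choices of distinct observations with the correct labels.

**Proposition 2.1.** *If $T$ has at most $k$ edges, then, uniformly on $\mathcal P_k(K)$,*

$$\mathrm E\{\hat t_T-t_T(G)\}^2=O(n^{-1}+p^kn^{-k-1}).$$

*Proof.* This is Lemma A.1 (ii) with $c=0$.

**2.3. Exact limits of testing and estimation.** Write $A\sim_kA'$ if $t_T(A)=t_T(A')$ for every $T$ with at most $k$ edges. The relation $\sim_0$ always holds, and $\sim_\infty$ refers to all trees. The first theorem shows that no other statistic can improve on the thresholds of Proposition 2.1.

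**Theorem 2.1.** *There are an absolute constant $C_0$ and, for each $p\ge d$, a distribution of $\mathbf U$ with the following property. Let $k\ge0$ and $B\ge1$. Let $A\sim_kA'$ be supported in $\{\|\mathbf a\|\le B\tau\}$, and let $Q,Q'$ be the resulting distributions of the pilot sample under* (C2) *with this random $\mathbf U$. If $\vartheta=C_0d^3B^4n/p\le1$, then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(Q\|Q')\le C_0dB^2(n\vartheta^{k+1}+\vartheta).$$

*Proof.* See Appendix B.

Let $R_p(A,A')$ be the infimum, over tests of $A$ against $A'$, of the sum of the two error probabilities, each maximized over $\mathbf U$. A tree $S$ whose vertices are pilot observations is labelled by their populations. Put $\Delta_S=t_S(A)-t_S(A')$.

**Theorem 2.2.** *Assume* (C2). *Let $A,A'$ be fixed, and let $k\ge1$ be the smallest number of edges of a tree on which their moments differ. Define*

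$$D_p^2=(\tau^4p)^{-k}\sum_S\Delta_S^2,$$

*where $S$ ranges over all trees with $k$ edges whose vertices are pilot observations. Then $D_p^2\asymp n^{k+1}/p^k$, and*

$$R_p(A,A')=2\Phi(-D_p/2)+o(1),$$

*where $\Phi$ is the standard normal distribution function. If instead $A\sim_\infty A'$, then $R_p(A,A')\to1$ whenever $n=o(p)$.*

*Proof.* See Appendix C.

Thus the sample size needed to separate two fixed configurations is either of exact order $p^{k/(k+1)}$ for an integer $k$, or at least of order $p$.

We turn to estimation. Let $\Theta$ be a weakly compact set of configurations supported in a common ball, and let $e:\Theta\to\mathbb R$ be continuous. One example is the Bayes error. Others, when $\|\boldsymbol\delta\|$ is bounded below, are the errors of the distance rule and of Fisher's rule with known parameters. Put

$$\Omega_k=\sup\{|e(A)-e(A')|:A,A'\in\Theta,\ A\sim_kA'\}.$$

**Theorem 2.3.** *Assume* (C2). *If $n^{k+1}/p^k\to\infty$ and $n^{k+2}/p^{k+1}\to0$ for some $k\ge1$, then*

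$$\inf_{\hat e}\sup_{A\in\Theta,\ \mathbf U}\mathrm E|\hat e-e(A)|\to\Omega_k/2 .$$

*If $n=o(p)$ and $\log n/\log p\to1$, the limit is $\Omega_\infty/2$.*

*Proof.* See Appendix D.

The relation $\sim_\infty$ has a geometric meaning. Let $\mathbf P_V$ be the orthogonal projection on a subspace $V\subset\mathbb R^d$. Following Tarpey and Flury [16], call $V$ *self-consistent* if $\mathrm E(\mathbf a\mid\mathbf P_V\mathbf a)=\mathbf P_V\mathbf a$ under both $A_1$ and $A_2$. The next result is an analogue of the description of tree densities by fractional isomorphism [5].

**Proposition 2.2.** *Every configuration has a smallest self-consistent subspace. Call the projection of the configuration on this subspace its core. Then $A\sim_\infty A'$ if and only if a linear isometry maps the core of $A$ to that of $A'$.*

*Proof.* See Appendix D.

**Remark 2.1.** Consequently, $e$ is uniformly consistently estimable on $\Theta$ for some $n=o(p)$ if and only if it depends only on the core, up to isometry. A self-consistent subspace contains both means and is invariant under both covariance matrices. Hence the errors of the distance rule and of Fisher's rule with known parameters depend only on the core. The Bayes error does not. To see this, append an independent factor that equals $0$ in $G_1$ and $\pm b$ with equal probabilities in $G_2$. The core is unchanged, but the Bayes error tends to zero as $b\to\infty$.

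**2.4. Confidence interval for the distance-based classifier.** Fix $s\ge1$. Let $M_1,M_2\ge p$ be known training sizes, which may depend on $p$. Put $\nu_j=\mathrm E(W_M^j\mid\mathbf x\sim G_1)$.

The statistic (1.1) is the average of

$$w=\mathbf x^\top(\mathbf y_1+\mathbf y_2-\mathbf y_3-\mathbf y_4)-\mathbf y_1^\top\mathbf y_2+\mathbf y_3^\top\mathbf y_4$$

over distinct training observations $\mathbf y_1,\mathbf y_2$ from $G_1$ and $\mathbf y_3,\mathbf y_4$ from $G_2$. Expand $W_M^j$, and group the terms by the pattern $\pi$ of coincidences among their $4j$ training indices. This gives

$$\nu_j=\sum_\pi b_\pi\mathrm E(h_\pi),\qquad b_\pi=\prod_{\ell=1}^2\frac{M_\ell(M_\ell-1)\cdots(M_\ell-r_\ell+1)}{\{M_\ell(M_\ell-1)\}^j}.\tag{2.1}$$

Here $h_\pi$ is a product of $j$ copies of $w$ with pattern $\pi$, and $r_\ell$ is the number of distinct training observations from $G_\ell$ in it. Replacing each $\mathrm E(h_\pi)$ by its U-statistic in the pilot sample gives an unbiased estimator $\hat\nu_j$. Set $\hat\nu_0=1$.

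Put $\zeta=(n^{-1}+p^{2s}n^{-2s-1})^{1/4}$. Let $f(t)=\sum_{j=0}^{2s}f_jt^j$ range over polynomials, and define the interval $\hat I$ by the endpoints

$$\sup_{f\le1_{(-\infty,0]}}\sum_j(f_j\hat\nu_j-\zeta|f_j|)\qquad\text{and}\qquad\inf_{f\ge1_{(-\infty,0]}}\sum_j(f_j\hat\nu_j+\zeta|f_j|).$$

For a distribution $F$ on $\mathbb R$, the Christoffel function at zero is

$$\lambda_s(F)=\min\Big\{\int g^2\,dF:\ g\text{ a polynomial},\ \deg g\le s,\ g(0)=1\Big\}.$$

Write $\mathrm{dist}(\nu,F)=\max_{j\le2s}|\nu_j-\int t^j\,dF|$.

**Theorem 2.4.** *Let $M_1,M_2\ge p$ and $\log n/\log p\to\alpha$. Let $F$ have all moments finite and more than $s$ support points.*

(i) *Let $\alpha>2s/(2s+1)$. There is a constant $C$, depending only on $F$ and $s$, such that*

$$e_M\in\hat I,\qquad\mathrm{length}(\hat I)\le\lambda_s(F)+C\{\zeta+\mathrm{dist}(\nu,F)\}$$

*with probability tending to one, uniformly on $\mathcal P_{2s}(K)$ for every $K$.*

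(ii) *Let $\alpha<(2s+2)/(2s+3)$. Suppose that $F$ has positive mean and is normal or compactly supported. For every $\varepsilon>0$ there is $K$ with the following property. Let $I$ be any interval with asymptotic coverage at least $1-\beta$, uniformly on $\mathcal P_{2s}(K)$. Then, for all large $p$, some pair in $\mathcal P_{2s}(K)$ satisfies $\mathrm{dist}(\nu,F)\le\varepsilon$ and*

$$\Pr\{\mathrm{length}(I)\ge\lambda_s(F)-\varepsilon\}\ge1-2\beta-\varepsilon .$$

*If $F$ is normal, the pair can be chosen normal with a common covariance matrix.*

*Proof.* See Appendix E.

**Remark 2.2.** Both $e_M$ and $\hat I$ are translation invariant, so in (i) condition (C1) is needed only after a common shift. Since $\lambda_s(F)>0$, part (ii) shows that for no $\alpha<1$ is there an estimator of $e_M$ that is uniformly consistent on every class $\mathcal P_{2s}(K)$ with $s$ as in (ii).

## 3. Numerical results

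The values in this section are evaluations of the limiting formulas. They are not simulation results.

**3.1. Sample sizes for testing.** Let $d=\tau=1$. Let $A_1$ and $A_1'$ have mean one, and let $A_2$ and $A_2'$ be their reflections. Suppose that their moments first differ at order $k\ge2$, and differ there by one. Only stars contribute to $D_p$, so $D_p^2=n\binom{n-1}{k}p^{-k}$. For $p=10^6$, the expression $2\Phi(-D_p/2)$ equals $0.1$ at about $n=2.8\times10^4$, $9.0\times10^4$ and $1.9\times10^5$, for $k=2,3,4$ respectively.

**3.2. Length of the optimal interval.** For $F=\mathcal N(\mu,\sigma^2)$ we have $\lambda_s(F)^{-1}=\sum_{j=0}^s\mathrm{He}_j(\mu/\sigma)^2/j!$, where the $\mathrm{He}_j$ are the Hermite polynomials. Table 1 compares this length with the normal approximation of the error.

Table 1. Values of $\lambda_s(F)$

| $s$ | range of $\alpha$ | $\mu/\sigma=1$ | $\mu/\sigma=2$ | $\mu/\sigma=3$ |
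|---|---|---|---|---|
| 1 | (2/3, 4/5) | 0.500 | 0.200 | 0.100 |
| 2 | (4/5, 6/7) | 0.500 | 0.105 | 0.024 |
| 3 | (6/7, 8/9) | 0.375 | 0.098 | 0.010 |
| 4 | (8/9, 10/11) | 0.353 | 0.089 | 0.007 |
| | $\Phi(-\mu/\sigma)$ | 0.159 | 0.023 | 0.001 |

A pilot sample can thus certify a small error without normality. In each case shown, however, the remaining uncertainty exceeds the value given by the normal approximation.

## 4. Conclusion

In the factor model (C2), tree moments determine which hypotheses can be separated, and which continuous error rates can be estimated, from $o(p)$ observations (Theorems 2.1–2.3). Under the moment condition (C1), they lead to a confidence interval for the future error of the distance-based classifier. Its worst-case length is asymptotically optimal between the thresholds (Theorem 2.4). We have not treated pilot sizes proportional to $p$, or the exact testing limit for non-isotropic noise.

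## Appendix

**A. Preliminary.** For a multigraph $\Gamma$ with an independent observation at each vertex, put $X_\Gamma=\prod_{uv\in\Gamma}\mathbf x_u^\top\mathbf x_v$. The *cycle rank* of $\Gamma$ is the smallest number of edges whose removal leaves a forest.

**Lemma A.1.** *Assume* (C1).

(i) *If $\Gamma$ has $m$ edges, cycle rank $c$ and degrees at most $2k$, then $|\mathrm EX_\Gamma|\le K^{2m}p^c$.*

(ii) *Suppose that $\Gamma$ has degrees at most $k$, and arises from a forest with at most $k$ edges by $c$ identifications of two vertices. Then the U-statistic with kernel $X_\Gamma$ has variance $O\{p^{2c}(n^{-1}+p^kn^{-k-1})\}$.*

*Proof.* (i) Choose $c$ edges whose removal leaves a forest, and expand their inner products in coordinates. Each of the $p^c$ terms is a product over the forest, with extra factors $\mathbf u^\top\mathbf x_v$ for unit vectors $\mathbf u$. For $r<2k$, Hölder's inequality gives

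$$\Big\|\mathrm E\Big(\mathbf x\prod_{i=1}^r\mathbf u_i^\top\mathbf x\Big)\Big\|\le K^{r+1}\prod_{i=1}^r\|\mathbf u_i\| .$$

Integrate out the leaves successively, and apply Hölder's inequality at the last vertex of each component. Each term is at most $K^{2m}$ in absolute value.

(ii) The fraction of pairs of summands that share $r\ge1$ observations is $O(n^{-r})$. The graph of their product is obtained by gluing two forests at $r$ vertices, and then making $2c$ further identifications. An identification raises the cycle rank by at most one, and the first gluing does not raise it. Also, the glued forests have cycle rank at most $k$, since deleting the edges of one leaves the other. By (i), the covariance is $O(p^{2c+\min(r-1,k)})$. Sum over $r$. □

We shall twice use the following fact.

(F) Given edge-disjoint paths in a tree, join the two ends of each path by a new edge. The new edges form a forest.

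Indeed, a cycle of new edges would give a closed trail in the tree.

**Lemma A.2.** *Assume* (C2).

(i) *The difference $t_T(G)-t_T(A)$ is a polynomial in the moments of $A$ for trees with fewer edges than $T$. The polynomial does not depend on $A$, $p$ or $\mathbf U$.*

(ii) *If $S,S'$ are trees with $k$ edges on the same vertex set, then $\mathrm E(X_SX_{S'})=(\tau^4p)^k1_{\{S=S'\}}+O(p^{k-1})$.*

*Proof.* Integrate out the normal noise by Wick's formula [7]. The terms correspond to partial pairings of half-edges at a common vertex, and each pair contributes $\tau^2$. A pairing links the edges into chains. A closed chain contributes $p$, and an open chain with ends $u,v$ contributes $\mathbf a_u^\top\mathbf a_v$.

In a tree there are no closed chains. By (F) the open chains give a forest, which has fewer edges than $T$ unless the pairing is empty. This proves (i). In (ii), a closed chain uses at least two of the $2k$ edges. Hence $k$ closed chains occur only if $S=S'$, and then for exactly one pairing. □

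The next lemma compares two channels with input $\theta\in[-1,1]$.

- The *normal channel* outputs a draw from $\mathcal N(\gamma\theta,1)$.
- The *sparse channel* outputs $J\sim\mathrm{Poisson}(\kappa)$, drawn independently of $\theta$. If $J\ge1$, it also outputs a random sign with mean $\eta\theta^J$.

**Lemma A.3.** *Let $0<\eta\le1/2$ and $\kappa=(1+2\eta)\gamma^2/\eta^2$. There is $\gamma_0(\eta)>0$ such that the following holds for $0<\gamma\le\gamma_0(\eta)$. Apply a channel independently to each coordinate of a random vector in $[-1,1]^m$. For any two distributions of that vector, the KL divergence between the normal outputs is at most that between the sparse outputs.*

*Proof.* We combine a Hermite expansion, as in [19], with the $\chi^2$ criterion and tensorization for the less noisy order [10, 12].

First let $m=1$. Let $d_j$ be the difference between the $j$-th moments of the two inputs. Let $f,g$ be the densities of the normal outputs with respect to $\mathcal N(0,1)$, and take norms with respect to that measure. Then

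$$f-g=\sum_{j\ge1}\gamma^jd_j\mathrm{He}_j/j! .$$

Jensen's inequality gives $g(y)\ge\exp(\gamma\bar\theta y-\gamma^2/2)$, where $\bar\theta$ is the mean of the second input. Hence $\|1/g\|_r\le e^{(r+1)\gamma^2/2}$ for $r=(2+\eta)/\eta$. Nelson's hypercontractive inequality [7] states that $\|\sum c_j\mathrm{He}_j\|_{2+\eta}^2\le\sum(1+\eta)^jj!\,c_j^2$. Therefore

$$\chi^2_{\rm normal}\le\|1/g\|_r\|f-g\|_{2+\eta}^2\le e^{(r+1)\gamma^2/2}\sum_{j\ge1}\frac{\{(1+\eta)\gamma^2\}^j}{j!}d_j^2 .$$

Two signs with means $a$ and $b$ have $\chi^2$ divergence $(a-b)^2/(1-b^2)$. Thus

$$\chi^2_{\rm sparse}\ge e^{-\kappa}\sum_{j\ge1}\frac{\kappa^j}{j!}\eta^2d_j^2\ge e^{-\kappa}\sum_{j\ge1}\frac{\{(1+2\eta)\gamma^2\}^j}{j!}d_j^2 .$$

For small $\gamma$, it follows that $\chi^2_{\rm normal}\le\chi^2_{\rm sparse}$ for every pair of input distributions. Since channels preserve mixtures, the identity

$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\{P\,\|\,(1-t)P+tP'\}\,\frac{dt}t\tag{A.1}$$

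gives the claim for $m=1$.

For general $m$, replace the channels one at a time. Condition on all other outputs, and apply the case $m=1$ to the two conditional distributions of the remaining input. By the chain rule, the replacement cannot decrease the divergence. □

The last lemma is a form of the classical Chebyshev–Markov–Stieltjes theorem [15].

**Lemma A.4.** *Let $F$ have all moments finite and more than $s$ support points.*

(i) *There are polynomials $f_-\le1_{(-\infty,0]}\le f_+$ of degree at most $2s$ with $\int(f_+-f_-)\,dF=\lambda_s(F)$.*

(ii) *For every $\varepsilon>0$, there are finitely supported distributions $F_\pm$ with the same first $2s+1$ moments as $F$ such that $F_+(-\infty,0)-F_-(-\infty,0]\ge\lambda_s(F)-\varepsilon$.*

*Proof.* (i) Let $g$ attain $\lambda=\lambda_s(F)$, and let $r=\deg g$. Minimality gives $\int tgh\,dF=0$ whenever $\deg h<s$. Suppose that $g$ has a nonreal or multiple zero $t_0$. The choice $h=tg/|t-t_0|^2$ then gives a nonzero, nonnegative polynomial of degree at most $2s$ with integral zero. This is impossible, so $g$ has $r$ simple real zeros.

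Let $f_\pm$, of degree at most $2r$, agree with $1_{(-\infty,0]}$ in value and derivative at these zeros, with $f_+(0)=1$ and $f_-(0)=0$. Then $f_+-f_-=g^2$. If $g$ has no positive zero, then $f_+=1$. Otherwise, the interpolation conditions and Rolle's theorem locate all $2r-1$ zeros of $f_+'$. They are simple, and none lies between $0$ and the first positive zero of $g$. Hence the local minima of $f_+$ are exactly the zeros of $g$, and $f_+\ge1_{(-\infty,0]}$. The argument for $f_-$ is symmetric.

(ii) Let $0<\lambda'<\lambda$, and let $\mathsf D_h$ be the unit mass at $h$. For small $|h|$, the signed measure $F-\lambda'\mathsf D_h$ is positive definite on polynomials of degree at most $s$. Its Gauss quadrature with $s+1$ nodes is therefore a positive measure $N_h$ with the same moments up to order $2s+1$. This measure depends continuously on $h$. Put $F_\pm=N_{\mp h}+\lambda'\mathsf D_{\mp h}$.

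Integrating $g^2$ shows that $N_0\{0\}\le\lambda-\lambda'$. As $h\downarrow0$, the difference in (ii) thus has lower limit at least $2\lambda'-\lambda$. Take $\lambda'$ close to $\lambda$. □

**B. Proof of Theorem 2.1.** By scaling, assume $\tau=1$. Put $q=\lfloor p/d\rfloor$. Let $\mathbf O_1,\dots,\mathbf O_q$ be independent Haar orthogonal $d\times d$ matrices. Form $\mathbf U$ by stacking the blocks $q^{-1/2}\mathbf O_b$ and adding $p-qd$ zero rows. Then $\mathbf U^\top\mathbf U=\mathbf I_d$.

Apart from coordinates of pure noise, the pilot sample is the output of the normal channel with $\gamma=B/\sqrt q$ and inputs

$$\theta_{ibl}=(\mathbf O_b\mathbf a_i)_l/B\qquad(i\le n,\ b\le q,\ l\le d).$$

We apply Lemma A.3, keeping $\eta$ general for use in Appendix C.

Let $H$ be the bipartite multigraph on observations $i$ and blocks $b$ that has $J_{ibl}$ edges of type $l$ between $i$ and $b$. Its distribution is the same under $A$ and $A'$. Given $H$, the signs in different components are independent, because they involve disjoint sets of the variables $\mathbf a_i$ and $\mathbf O_b$. Hence

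$$\mathrm{KL}(Q\|Q')\le\mathrm E\sum_{\mathcal C}\mathrm{KL}_{\mathcal C},\tag{B.1}$$

where $\mathrm{KL}_{\mathcal C}$ is the divergence between the distributions of the signs in the component $\mathcal C$.

*Tree components.* Let $\mathcal C$ be a tree. Parallel edges count as a cycle, so every edge of $\mathcal C$ has $J_{ibl}=1$. The distribution of its signs is determined by the moments

$$(\eta/B)^{|\mathcal E|}\,\mathrm E\prod_{(i,b,l)\in\mathcal E}(\mathbf O_b\mathbf a_i)_l,\tag{B.2}$$

where $\mathcal E$ ranges over sets of its edges.

Integration over $\mathbf O_b$ gives a multilinear, orthogonally invariant function of the vectors $\mathbf a_i$ adjacent to $b$ in $\mathcal E$. By the first fundamental theorem for the orthogonal group [18], such a function is a linear combination of products of inner products over perfect matchings of its arguments. By (F), the matchings at all blocks together form a forest. We conclude the following.

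(B.3) The moment (B.2) is a linear combination of terms $\mathrm E\prod_{ij\in\Gamma}\mathbf a_i^\top\mathbf a_j$, where $\Gamma$ is a forest with $|\mathcal E|/2$ edges on the observations of $\mathcal C$. The coefficients do not depend on the configuration.

Each term is a product of tree moments. Since $A\sim_kA'$, a tree component with at most $k+1$ observations has $\mathrm{KL}_{\mathcal C}=0$.

*Other components.* Given the inputs, each sign takes each value with probability in $[1/4,3/4]$. So $\mathrm{KL}_{\mathcal C}$ is at most $\log3$ times the number of edges of $\mathcal C$. That number is the sum of the degrees of its observations.

Put $\omega=d\kappa$, $\Lambda=q\omega\ge1$ and $\rho=n\omega\Lambda$, and assume $\rho\le1/2$. The edges of $H$ form a Poisson process with intensity $\omega$ for each pair $(i,b)$. We use the Mecke formula [9]: when summing over ordered tuples of $j$ distinct edges, each placement has weight $\omega^j$, and the remaining edges are distributed as $H$.

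Suppose that the component of $i$ contains at least $m=k+2$ observations. Then $i$ lies in a subtree with exactly $m$ observations and $r\le m-1$ blocks. The complete bipartite graph on $m$ and $r$ vertices has $m^{r-1}r^{m-1}$ spanning trees [11]. The expected sum of the degrees of all such $i$ is therefore at most

$$\sum_{r=1}^{m-1}\binom nm\binom qr m^{r-1}r^{m-1}\omega^{m+r-1}(m+r-1+m\Lambda)\le3\Lambda ne^{2m}\rho^{m-1}.$$

Here we used $\binom nmr^{m-1}\le(en)^m/m$ and $\sum_{r<m}(m\Lambda)^r/r!\le\Lambda^{m-1}e^m$.

Suppose next that the component of $i$ contains a cycle. Then there is a path with $L\ge2$ vertices starting at $i$, together with one further edge from its last vertex to an earlier one. The expected sum of the degrees of all such $i$ is at most

$$(2+\Lambda)\sum_{L\ge2}Ln^{\lceil L/2\rceil}q^{\lfloor L/2\rfloor}\omega^L\le3\Lambda\sum_{L\ge2}L\rho^{\lceil L/2\rceil}\le48\Lambda\rho .$$

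Thus the components with a cycle or with at least $k+2$ observations contribute at most

$$3(\log3)\Lambda\{e^2n(e^2\rho)^{k+1}+16\rho\}\tag{B.4}$$

to (B.1).

Finally take $\eta=1/2$. Then $\Lambda=8dB^2$ and $\rho\le128d^3B^4n/p$. For a large absolute constant $C_0$, the condition $\vartheta\le1$ implies $\gamma\le\gamma_0(1/2)$ and $e^2\rho\le\vartheta$. The theorem follows from (B.4). □

**C. Proof of Theorem 2.2.** The last assertion follows from Theorem 2.1, on letting $k\to\infty$, and Pinsker's inequality.

For the rest, assume $\tau=1$. By (A0), $D_p^2\asymp n^{k+1}/p^k$. Passing to subsequences, we may assume $D_p\to D\in[0,\infty]$. If $D=0$, apply Theorem 2.1 with $k-1$ in place of $k$. By Lemma A.2 (i), the population moments of a tree $S$ with $k$ edges differ by exactly $\Delta_S$. Proposition 2.1 therefore settles the case $D=\infty$. From now on, $0<D<\infty$, so that $n\asymp p^{k/(k+1)}$.

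*Step 1: the divergence.* Fix $\eta$ and use (B.1). The bound (B.4) tends to zero. By (B.3), tree components with at most $k$ observations contribute nothing.

Consider a tree component with $k+1$ observations. A sign at a block of degree one is fair and independent of the other signs, by the symmetry $\mathbf O_b\mapsto-\mathbf O_b$. Discard these blocks. If $r$ blocks remain, there are $k+r\ge2r$ edges, so $r\le k$. By (B.3), a moment (B.2) can differ between $A$ and $A'$ only if $|\mathcal E|=2k$. In that case $r=k$, and the remaining graph is a tree $S$ with every edge subdivided by a block.

We have $\mathrm E\{(\mathbf O\mathbf a)_l(\mathbf O\mathbf a')_{l'}\}=1_{\{l=l'\}}\mathbf a^\top\mathbf a'/d$. So the moment can differ only if the two edges at each block have the same type. The difference is then

$$\xi_S=(\eta/B)^{2k}d^{-k}\Delta_S .$$

With respect to the uniform distribution, the two densities of the $2k$ signs differ by $\pm\xi_S$, and both are at least $(1-\eta)^{2k}$. By (A.1), their divergence is at most $\xi_S^2/\{2(1-\eta)^{2k}\}$.

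The expected number of such subdivisions of $S$ in $H$ is at most $(qd)^k\kappa^{2k}$. Since $\kappa=(1+2\eta)B^2/(q\eta^2)$,

$$\mathrm{KL}(Q\|Q')\le\frac12\Big(\frac{1+2\eta}{1-\eta}\Big)^{2k}(qd)^{-k}\sum_S\Delta_S^2+o(1).$$

Letting $p\to\infty$ and then $\eta\to0$, we obtain

$$\limsup\mathrm{KL}(Q\|Q')\le D^2/2.\tag{C.1}$$

*Step 2: a test.* Define

$$Y=p^{-k}\sum_S\Delta_S\{X_S-\mathrm E_{A'}(X_S)\}.$$

Its distribution does not depend on $\mathbf U$. Its mean is $D_p^2$ under $A$ and zero under $A'$. We show that $Y-\mathrm EY$ converges in distribution to $\mathcal N(0,D^2)$ in both cases.

By Lemma A.1 (i), pairs $S,S'$ sharing $r$ vertices, $1\le r\le k$, contribute $O(n^{2k+2-r}p^{r-1-2k})=o(1)$ to $\mathrm{var}(Y)$. Lemma A.2 (ii) then gives $\mathrm{var}(Y)\to D^2$. Put

$$Y_0=p^{-k}\sum_S\Delta_S\sum_c\prod_{ij\in S}z_{i,c(ij)}z_{j,c(ij)},$$

where $c$ ranges over assignments of distinct coordinates to the edges of $S$. The monomials here are distinct and multilinear, hence orthonormal. Thus $\mathrm{var}(Y_0)\to D^2$. Given the $\mathbf a_i$, the statistic $Y$ has degree $2k$ in the noise, and these monomials have the same coefficients in $Y$ as in $Y_0$. So $\mathrm{cov}(Y,Y_0)=\mathrm{var}(Y_0)$, and $\mathrm E(Y-\mathrm EY-Y_0)^2\to0$.

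We use the standard moment argument for signed subgraph counts. Each monomial of $Y_0$ is a connected bipartite graph on $k+1$ observations and $k$ coordinates. An $r$-tuple of graphs contributes to $\mathrm E(Y_0^r)$ only if each edge, and hence each vertex, is covered at least twice. Since $p^{-rk}n^{r(k+1)/2}p^{rk/2}=O(1)$, the tuples that cover some vertex more than twice contribute $o(1)$. In the remaining tuples, connectedness forces the graphs to coincide in pairs, with different pairs disjoint. Hence $\mathrm E(Y_0^r)$ tends to $(r-1)!!D^r$ for even $r$, and to zero for odd $r$.

This proves the convergence. The test that chooses $A$ when $Y>D^2/2$ has limiting error sum $2\Phi(-D/2)$.

*Step 3: optimality.* Fix $\varepsilon>0$. Choose a finite partition of $\mathbb R$ into intervals on which the divergence between $\mathcal N(D^2,D^2)$ and $\mathcal N(0,D^2)$ is at least $D^2/2-\varepsilon$. Let $E_j$ be the event that $Y$ lies in the $j$-th interval, and put $Q''=\sum_jQ(E_j)Q'(\cdot\mid E_j)$.

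The chain rule, (C.1) and Step 2 give $\mathrm{KL}(Q\|Q'')\le\varepsilon+o(1)$. The total variation distance between $Q''$ and $Q'$ is

$$\frac12\sum_j|Q(E_j)-Q'(E_j)|\le1-2\Phi(-D/2)+o(1).$$

By Pinsker's inequality, $R_p(A,A')\ge2\Phi(-D/2)-\sqrt{\varepsilon/2}-o(1)$. Let $\varepsilon\to0$. □

**D. Proofs of Theorem 2.3 and Proposition 2.2.** We first prove Theorem 2.3. For $A,A'\in\Theta$, the minimax risk is at least

$$\tfrac12|e(A)-e(A')|\{1-\mathrm{TV}(Q,Q')\}.$$

Theorem 2.1 and Pinsker's inequality give both lower bounds.

Let $\Psi(A)$ be the vector of population moments $t_T(G)$ for trees with at most $k$ edges. By Lemma A.2 (i), $\Psi$ is continuous and independent of $p$ and $\mathbf U$. By induction on the number of edges, $\Psi(A)=\Psi(A')$ if and only if $A\sim_kA'$. Proposition 2.1 provides a uniformly consistent estimator $\hat\Psi$.

For $r>0$, estimate $e$ by its midrange on $\{A\in\Theta:\|\Psi(A)-\hat\Psi\|\le r\}$, and by zero if this set is empty. The risk is at most

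$$\tfrac12\sup\{|e(A)-e(A')|:A,A'\in\Theta,\ \|\Psi(A)-\Psi(A')\|\le2r\}+o(1).$$

By compactness, the supremum tends to $\Omega_k$ as $r\to0$. If $\log n/\log p\to1$, this upper bound holds for every $k$, and compactness also gives $\Omega_k\downarrow\Omega_\infty$. □

We next prove Proposition 2.2. Let $T$ be a rooted labelled tree whose root has label $\ell$, and let $T_1,\dots,T_r$ be the subtrees at its children. Define recursively

$$\mathbf v_T=\mathrm E_{A_\ell}\Big(\mathbf a\prod_{i=1}^r\mathbf a^\top\mathbf v_{T_i}\Big),$$

where $r=0$ is allowed. Let $V$ be the span of these vectors. By induction, every self-consistent subspace contains $V$. Conversely, the recursion shows that $\mathrm E_{A_\ell}\{\mathbf af(\mathbf P_V\mathbf a)\}\in V$ for every polynomial $f$. Since the supports are compact, $V$ is self-consistent.

By induction, the core has the same vectors $\mathbf v_T$ as $A$. Cutting an edge expresses any tree moment as $\mathbf v_T^\top\mathbf v_{T'}$. Hence configurations with isometric cores have the same tree moments.

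Now let $A\sim_\infty A'$. All inner products $\mathbf v_T^\top\mathbf v_{T'}$ are tree moments, so $\mathbf v_T(A)\mapsto\mathbf v_T(A')$ extends to a linear isometry between the two spans. The quantities $\mathrm E_{A_\ell}\prod_i\mathbf a^\top\mathbf v_{T_i}$ are also tree moments. The isometry therefore matches all moments of the cores, and hence their distributions. □

**E. Proof of Theorem 2.4.** (i) For a pattern in (2.1), put $c=4j-r_1-r_2$. Since $M_\ell\ge p$, we have $b_\pi=O(p^{-c})$. If there are no coincidences, the product of $j$ copies of $w$ is a signed sum of terms $X_\Gamma$, where $\Gamma$ is a star together with disjoint edges. In general, the graphs in $h_\pi$ arise from these forests by $c$ identifications, and have degrees at most $j$. Lemma A.1 (ii) gives $\mathrm{var}(\hat\nu_j)=O(\zeta^4)$ for $j\le2s$.

We have $\zeta\to0$, and $\max_j|\hat\nu_j-\nu_j|\le\zeta$ with probability $1-O(\zeta^2)$. On this event $e_M\in\hat I$. Substituting the polynomials of Lemma A.4 (i) in the two endpoints gives the bound on the length.

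(ii) Let $\Delta^2$ be the mean of $F$, with $\Delta>0$. Take $F_\pm$ from Lemma A.4 (ii), with $\varepsilon/2$ in place of $\varepsilon$. For $L\in\{F,F_+,F_-\}$ and $\xi\sim L$, use the construction in (C2) with $d=1$ and $\tau\le1$. Let $A_1$ be the distribution of $\xi/(2\Delta)$, and let $A_2$ be its reflection.

All these pairs belong to one class $\mathcal P_{2s}(K)$, with $K$ independent of $p$ and $\tau$. Each has a common covariance matrix $\boldsymbol\Sigma$ with $\mathrm{tr}(\boldsymbol\Sigma^2)=\tau^4p+O(1)$. The pair is normal if $L$ is normal.

For $\mathbf x\sim G_1$, we have $\mathrm E(W_M\mid\mathbf x)=2\boldsymbol\delta^\top\mathbf x=\xi+2\Delta\tau Z$, where $Z$ is standard normal. The calculation in [17, Lemma A.2], which uses only second moments, gives

$$\mathrm E(W_M-2\boldsymbol\delta^\top\mathbf x)^2=\frac{4\boldsymbol\delta^\top\boldsymbol\Sigma\boldsymbol\delta}{M_2}+\sum_{\ell=1}^2\Big\{\frac4{M_\ell}+\frac2{M_\ell(M_\ell-1)}\Big\}\mathrm{tr}(\boldsymbol\Sigma^2)\le8\tau^4+o(1).$$

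Moreover, (2.1) and Lemma A.1 (i) bound $\mathrm E(W_M^{4s})$ uniformly in $p$ and $\tau$. By interpolation, $\limsup_p\|W_M-\xi\|_{2s}\to0$ as $\tau\to0$.

Let $e_\pm$ be the value of $e_M$ for $L=F_\pm$; it does not depend on $\mathbf U$. We can now fix $\tau$ so small that, for all large $p$,

$$e_+-e_-\ge\lambda_s(F)-\varepsilon,\qquad\mathrm{dist}(\nu,F)\le\varepsilon\ \text{ for }L=F.$$

Let $Q_L$ be the distribution of the pilot sample, with $\mathbf U$ as in Theorem 2.1. For $d=1$, a tree moment is a product of ordinary moments whose orders are the vertex degrees. If $F$ is compactly supported, the three configurations are therefore related by $\sim_{2s+1}$. Since $\alpha<(2s+2)/(2s+3)$, Theorem 2.1 gives

$$\mathrm{TV}(Q_F,Q_{F_\pm})\to0.\tag{E.1}$$

If $F$ is normal, restrict its density to $|t|\le C\sqrt{\log p}$. On $[-1,1]$, add the polynomial of degree at most $2s+1$ that restores the moments of orders $0,\dots,2s+1$. For large $C$ its coefficients are $O(p^{-2})$. For large $p$, the result is thus a probability density within $O(p^{-2})$ of $F$ in total variation. The replacement changes $Q_F$ by $O(np^{-2})$. Theorem 2.1 now applies with $B=O(\sqrt{\log p})$, and the strict inequality for $\alpha$ absorbs the logarithms. So (E.1) holds in this case too.

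By the coverage assumption and (E.1), the interval $I$ contains both $e_+$ and $e_-$ with $Q_F$-probability at least $1-2\beta-o(1)$. The same bound holds for some fixed $\mathbf U$. This proves (ii). □

## References

[1] E. Abbe and E. Boix-Adserà, An information-percolation bound for spin synchronization on general graphs. Ann. Appl. Probab. **30** (2020).

[2] M. Aoshima and K. Yata, A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. Ann. Inst. Statist. Math. **66** (2014), 983–1010.

[3] Y.-B. Chan and P. Hall, Scale adjustments for classifiers in high-dimensional, low sample size settings. Biometrika **96** (2009).

[4] S. X. Chen and Y.-L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. **38** (2010), 808–835.

[5] J. Grebík and I. Rocha, Fractional isomorphism of graphons. Combinatorica **42** (2022).

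[6] Yu. I. Ingster and I. A. Suslina, Nonparametric Goodness-of-Fit Testing under Gaussian Models, Springer, 2003.

[7] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[8] W. Kong and G. Valiant, Estimating learnability in the sublinear data regime. arXiv:1805.01626.

[9] G. Last and M. Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

[10] A. Makur and Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel. IEEE Trans. Inform. Theory **64** (2018).

[11] J. W. Moon, Counting Labelled Trees, Canadian Mathematical Congress, 1970.

[12] Y. Polyanskiy and Y. Wu, Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

[13] C. Rush, F. Skerman, A. S. Wein and D. Yang, Is it easier to count communities than find them? arXiv:2212.10872.

[14] A. Skeja, D. Gutiérrez Espinoza, F. Skerman and A. S. Wein, Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

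[15] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, 1975.

[16] T. Tarpey and B. Flury, Self-consistency: a fundamental concept in statistics. Statist. Sci. **11** (1996).

[17] H. Watanabe, M. Hyodo, Y. Yamada and T. Seo, Estimation of misclassification probability for a distance-based classifier in high-dimensional data. Hiroshima Math. J. **49** (2019), 175–193.

[18] H. Weyl, The Classical Groups, Princeton University Press, 1939.

[19] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist. **48** (2020).
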